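# A Square-Root Law for Polynomial Pilot Tones with Power-of-Two FFT Size and Long Delay Spread

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pilot tones for compressive MIMO-OFDM channel estimation can be specified as the first $M$ values of an integer polynomial modulo the number of subcarriers $N_0$. Existing guarantees take $N_0$ prime. This paper asks what the best polynomial achieves when $N_0$ is a power of two. For channels with $L$ delays and $M\le L/144$, no polynomial of any degree, with any training sequence, yields the restricted isometry property (RIP) of order $108\sqrt{MN_0/L}$ or more. Conversely, at least half of the polynomials in an explicit family of degree $R\ge3$ yield the RIP of order $S$, with high probability over random training signs on $N_T$ antennas, once $C_RS^2(N_0^{8/R}+\log N_T)\le M\le N_0$. The best RIP order is therefore $M^{1/2+o(1)}$ when $L=N_0^{1-o(1)}$, $M$ lies between a fixed power of $N_0$ and $L/144$, and $N_T$ is polynomially bounded. The positive result rests on a 2-adic decoupling inequality.**

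***Index Terms*—Channel estimation, decoupling, exponential sums, MIMO-OFDM systems, restricted isometry property**

## I. Introduction

A wideband multipath channel has many angle-delay coefficients, few of which are significant. A multiple-antenna orthogonal frequency-division multiplexing (MIMO-OFDM) receiver can therefore estimate it from a small number of pilot tones. Random tones serve this purpose well, but a standard needs a short rule that names them. One such rule takes the tones to be $Q(1),\dots,Q(M)$ modulo the number of subcarriers $N_0$, where $Q$ is an integer polynomial. Shakeri and Bajwa [1] developed this rule for MIMO-OFDM, following the single-antenna work in [2], [3].

These analyses assume that $N_0$ is prime, whereas fast Fourier transform (FFT) sizes are usually powers of two. The simulations in [1] also succeed at $N_0=1024$, which suggests that primality is only a convenience of the proof. This leads to our question: *if $N_0$ is a power of two, how many channel coefficients can the best polynomial resolve?*

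For long delay spreads, the answer is about $\sqrt M$. Our first contribution is an obstruction. With $L\ge144M$ delays, the restricted isometry property (RIP) fails at order $108\sqrt{MN_0/L}$, whatever the polynomial, the training and the number of antennas. Prime sizes have no such obstruction. There, interpolation realizes every list of tones, so a single antenna can reach order $M/\log^3N_0$ up to a constant [4].

Our second contribution is that the exponent $1/2$ is attained by polynomials of bounded degree, even when $M$ is an arbitrarily small fixed power of $N_0$. This is the harder direction. Modulo a prime, the values of a random polynomial have high-order independence, and moment bounds are routine. Modulo a power of two, they are not even pairwise independent.

The closest prior guarantees are those of [1]–[3], which hold for every polynomial of degree $R$ modulo a prime. For sparsity $S$ and $N_T$ transmit antennas, [1] requires $M$ to grow faster than $S^{2^{R-1}}$ and at least as fast as $N_TS^2\log N_0$. Our guarantee concerns at least half of a family of polynomials, and it is quadratic in $S$ and logarithmic in $N_T$. Unstructured lists of $O(S^2\log N_0)$ tones can already be found deterministically [5], and explicit matrices of other kinds pass the square-root threshold [6], [7]. What is new here is the exact exponent of the polynomial rule.

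The proofs use several established ideas. The obstruction starts from Dirac combs, which were used against random Fourier rows in [8], and it is a 2-adic relative of Bourgain's example for Dirichlet sums [9]. The positive result combines parabola decoupling [10], [11], a variant of Bourgain's multilinear decoupling for curves [12], the broad-narrow method [13], and $p$-adic stationary phase as in [14].

*Notational Convention:* We write $e(x)=\exp(2\pi\sqrt{-1}\,x)$, and $\langle x\rangle$ is the distance from $x$ to the nearest integer. Both extend to 2-adic numbers through the 2-adic fractional part. The 2-adic integers $\mathbb Z_2$ carry their uniform probability measure, and $\operatorname{ord}$ is the 2-adic valuation. A *class* is a residue class of integers modulo a power of two. Constants in $\lesssim$ and $O(\cdot)$ may depend on the degree $R$ and on a small $\epsilon>0$, which may change by a bounded factor between lines.

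## II. System Model

We use the sampled angle-delay model of [1]. Throughout, $N_0$ is a power of two, there are $N_T$ transmit antennas, and the channel has $L\le N_0$ delays. The pilot tones $n_1,\dots,n_{N_{tr}}$ are the distinct residues of $Q(1),\dots,Q(M)$ modulo $N_0$, where $Q\in\mathbb Z[x]$. Tone $n_p$ carries a training vector $\widetilde{\mathbf x}_{n_p}\in\mathbb C^{N_T}$, and $\sum_p\|\widetilde{\mathbf x}_{n_p}\|_2^2=N_T$.

After scaling, each resolvable angle of arrival gives an observation $\mathbf y=\mathbf X\mathbf h+\mathbf z$, with channel vector $\mathbf h\in\mathbb C^{N_TL}$ and noise $\mathbf z$. The columns of $\mathbf X$ are indexed by a departure angle $i$ and a delay $0\le\ell<L$:

$$\mathbf X\big(p,(i,\ell)\big)=\beta_{p,i}\,e(-\ell n_p/N_0),\qquad(\beta_{p,i})_{i=1}^{N_T}=\widetilde{\mathbf x}_{n_p}^T\mathbf A_T^*. \tag{1}$$

Here $\mathbf A_T$ is the unitary Fourier matrix of the array.

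Suppose $\mathbf h$ is supported on one angle $i$, and let $\widehat h(n)=\sum_\ell h_{i,\ell}\,e(-\ell n/N_0)$. Sharing the weight $|\beta_{p,i}|^2$ equally among the $m$ that produce $n_p$ gives

$$\|\mathbf X\mathbf h\|_2^2=\sum_{m=1}^M\omega_m\big|\widehat h(Q(m))\big|^2,\qquad\omega_m\ge0. \tag{2}$$

Since $\sum_{p,i}|\beta_{p,i}|^2=N_T$, some angle has $\sum_m\omega_m\ge1$ and some angle has $\sum_m\omega_m\le1$.

## III. Compressive Channel Estimation

**Definition 1** (RIP)**.** Let $1\le S\le N_TL$ and $0<\delta<1$. The matrix $\mathbf X$ is RIP$(S,\delta)$ if $\big|\|\mathbf X\mathbf h\|_2^2-\|\mathbf h\|_2^2\big|\le\delta\|\mathbf h\|_2^2$ for every $S$-sparse $\mathbf h$.

The estimation guarantee in [1] is derived from RIP$(2S,0.3)$. Under the same condition, $\ell_1$ minimization recovers every $S$-sparse channel with error $O(\sigma)$ when $\|\mathbf z\|_2\le\sigma$ [15, Thm. 6.12].

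Conversely, suppose a nonzero $S$-sparse $\mathbf h$ has $\|\mathbf X\mathbf h\|_2\le\eta\|\mathbf h\|_2$. Scaled to norm $\sigma/\eta$, it can produce the same observation as the zero channel. Every estimator then has worst-case error at least $\sigma/(2\eta)$.

## IV. Selection of Pilot Tones and Design of the Training Sequence

### A. Selection of Pilot Tones

Let $R\ge3$. We call $Q(x)=\alpha_1x+\dots+\alpha_Rx^R$ *admissible* if

$$\alpha_1\equiv1,\ \ \alpha_2\equiv2\pmod4,\qquad\alpha_3\equiv16,\ \ \alpha_j\equiv0\pmod{32}\ \ (j\ge4). \tag{3}$$

Then $(Q(x)-Q(y))/(x-y)$ is odd, so $Q$ permutes the residues modulo every power of two. In particular, $N_{tr}=M$ whenever $M\le N_0$. We measure $Q$ by a form of the cumulative coherence [16]:

$$W(\ell)=\sum_{m=1}^Me\big(\ell Q(m)/N_0\big),\qquad\mu_S(Q)=\frac1M\max_{\substack{\mathcal A\subset\{1,\dots,N_0-1\}\\|\mathcal A|\le S}}\ \sum_{\ell\in\mathcal A}|W(\ell)|.$$

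### B. Training Sequence Design

We keep the random signs of [1]. For $N_T=1$ they cancel from $\mathbf X^H\mathbf X$, so the guarantee below is then deterministic. Algorithm 1 runs in polynomial time for fixed $R$.

**Algorithm 1** Pilot design for a power-of-two $N_0\ge32$

1. Fix $R\ge3$, $M\le N_0$ and $S$.
2. For each admissible $Q$ with coefficients in $\{0,\dots,N_0-1\}$, compute $\mu_S(Q)$ by one FFT. Keep a minimizer.
3. Use the tones $Q(m)\bmod N_0$, $1\le m\le M$, on all antennas.
4. Draw all training entries independently and uniformly from $\{\pm M^{-1/2}\}$.

## V. Main Result and Discussion

Lemmas 1 and 2 give the obstruction, and Lemmas 3–6 control $\mu_S(Q)$. Theorem 1 collects the consequences.

### A. An Obstruction for Every Polynomial

Every $Q\in\mathbb Z[x]$ satisfies

$$Q(c+dy)\equiv Q(c)+dyQ'(c)\pmod{d^2}. \tag{4}$$

Take $d$ somewhat larger than $\sqrt M$, with $d^2\mid N_0$. Modulo $d^2$, the tones then split into $d$ short arithmetic progressions, and a sparse channel can focus on a few of them.

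**Lemma 1.** *Let $M\le L/144$. For any polynomial and any training, if $\mathbf X$ is RIP$(S,\delta)$, then $S<108\sqrt{MN_0/L}$.*

*Proof:* Put $B=N_0/L$ and suppose $S\ge108\sqrt{BM}$. The RIP forces $S\le M$, so $T=\lceil8B\rceil$ satisfies $T\le9B\le M$. Let $d$ be the least power of two with $d^2\ge4TM$. Then $d\ge T$ and $d^2<144BM\le N_0$. Set $J=\lfloor d/B\rfloor\ge d/(2B)$.

Choose an angle with $\sum\omega_m\ge1$, and then $c\in\{1,\dots,d\}$ such that the indices $m=c+dy$ carry weight at least $1/d$. There is a set $V\subset\{0,\dots,d-1\}$ of size $T$ with $vQ'(c)\bmod d\in[0,T)$ for all $v\in V$. Indeed, if $g=\gcd(Q'(c),d)$, then each of the $\lceil T/g\rceil$ multiples of $g$ in $[0,T)$ has $g$ preimages. Define

$$\widehat h(n)=\sum_{j=0}^{J-1}\sum_{v\in V}e\Big(-\frac{(jd+v)(n-Q(c))}{d^2}\Big).$$

The delays $(jd+v)N_0/d^2$ are distinct integers in $[0,L)$. Thus $\mathbf h$ has $JT\le9d<S$ nonzero entries, and $\|\mathbf h\|_2^2=JT$.

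At $n=Q(c+dy)$ with $0\le y<M/d$, (4) shows that every term is $e(-x)$ with $0\le x<TM/d^2\le1/4$. Hence $|\widehat h(n)|\ge JT/\sqrt2$. By (2), $\|\mathbf X\mathbf h\|_2^2\ge(JT)^2/(2d)\ge2\|\mathbf h\|_2^2$, a contradiction. ■

When $N_0/L$ is bounded, the obstruction also affects every estimator.

**Lemma 2.** *For all $B\ge1$ and $\eta>0$ there is $C=C(B,\eta)$ with the following property. If $L\ge N_0/B$ and $M\le N_0/C$, then for any polynomial and any training, some nonzero $\mathbf h$ with at most $C\sqrt M$ nonzero entries satisfies $\|\mathbf X\mathbf h\|_2\le\eta\|\mathbf h\|_2$.*

*Proof:* Choose an angle with $\sum\omega_m\le1$. We use three constants: a positive integer $A$, a power of two $T\ge24A$, and $\Lambda\ge48ABT$. Let $d$ be a power of two in $[\Lambda\sqrt M,2\Lambda\sqrt M)$. Then $d^2\mid N_0$ if $C\ge4\Lambda^2$. Put $J=\lceil d/(4B)\rceil$ and $\phi(n)=\sum_{j=0}^{J-1}e(-j(n-n_*)/d)$.

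Call $m$ *near* if $Q(m)$ is within $A$ of $n_*$ modulo $d$, and *far* otherwise. This depends only on $m\bmod d$. Average over $n_*\bmod d$, using $|\phi(n_*+x)|\le d/(2|x|)$ for $0<|x|\le d/2$. Markov's inequality gives an $n_*$ with at most $12A$ near classes and

$$\sum_{m\text{ far}}\omega_m|\phi(Q(m))|^2\le\frac{2d}A,\qquad\sum_m\omega_m|\phi(Q(m))|^2\le4d. \tag{5}$$

For each near class $c\in\{1,\dots,d\}$, choose $v_c\in[1,d)$ of additive order at least $T$ modulo $d$, with $\langle v_cQ'(c)/d\rangle\le T/d$. If $T\mid Q'(c)$, take $d/T$. Otherwise take the inverse of the odd part of $Q'(c)$. Define

$$\Gamma(x)=\Big|\frac1T\sum_{t=0}^{T-1}e(tx)\Big|^2,\qquad g(n)=\prod_{c\text{ near}}\Big(1-\Gamma\Big(\frac{v_c(n-Q(c))}{d^2}\Big)\Big).$$

We have $0\le g\le1$ and $1-\Gamma(x)\le4T^2\langle x\rangle^2$. By (4), $g(Q(m))\le4T^4/\Lambda^4$ for every near $m\le M$.

The function $\phi g$ has at most $J(2T)^{12A}$ frequencies. They are multiples of $d^{-2}$ in an interval of length at most $1/(4B)+24AT/d<1/B$. After a modulation, $\phi g$ is therefore $\widehat h$ for a channel with delays in $[0,L)$. By (5),

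$$\|\mathbf X\mathbf h\|_2^2\le d\,(2/A+64T^8/\Lambda^8).$$

On the class $n_*+d\mathbb Z$ we have $\phi=J$. Each $\Gamma$ in the product has mean $1/T$ on this class, by the order of $v_c$. So $g$ has mean at least $1-12A/T\ge1/2$ there, and Parseval's identity gives $\|\mathbf h\|_2^2\ge J^2/(4d)\ge d/(64B^2)$. Choose $A$ large, then $T$, then $\Lambda$ large, and finally $C$. ■

### B. Two Decoupling Inequalities

For a finitely supported sequence $w$, a class $I$ and a polynomial $P$, write

$$F_I=F_I(P)=\sum_{s\in I}w_s\,e(P(s)).$$

Norms and expectations in this subsection refer to a random $P$. Lemma 3 is the 2-adic form of the Bourgain–Demeter theorem [10] and is not new. Since [11] treats odd primes, we include its efficient-congruencing argument, adapted to the prime 2.

**Lemma 3.** *Let $P(s)=(\xi_1s+\xi_2s^2)/4^\nu$, with $\xi$ uniform in $\mathbb Z_2^2$. Then*
$$\|F_{\mathbb Z}\|_6^2\lesssim2^{\epsilon\nu}\sum_{I\bmod2^\nu}\|F_I\|_6^2.$$

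*Proof:* Let $a(I)$ be the sum of $\|F_{I'}\|_6^2$ over the classes $I'\subset I$ modulo $2^\nu$. Let $\mathcal D(\nu)\in[1,8^\nu]$ be the best constant in $\|F_{\mathbb Z}\|_6^6\le\mathcal D(\nu)a(\mathbb Z)^3$. We must show that $\kappa=\limsup\nu^{-1}\log_2\mathcal D(\nu)$ is zero.

If $I=c+2^r\mathbb Z$ with $r\le\nu$, add to $P$ an independent random polynomial $(\zeta_12^r(s-c)+\zeta_2(s-c)^2)/4^\nu$. This preserves the law of $P$ up to its constant term. Rescaling and Minkowski's inequality give $\|F_I\|_6^6\le\mathcal D(\nu-r)a(I)^3$.

Fix $t$, let $\nu$ be large, and put $b=\lfloor\nu/2^t\rfloor$ and $b_i=2^ib$. For $0\le i\le t$, let $\mathcal M_i$ be the best constant in

$$\mathbb E|F_I|^2|F_{I'}|^4\le\mathcal M_i\,a(I)a(I')^2,$$

where $I'$ has modulus $2^{b_i}$, $I$ has modulus in $[2^b,2^{b_i}]$, and the two classes differ modulo $2^b$. Comparing $F_{\mathbb Z}$ with its two largest pieces modulo $2^b$ gives

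$$\mathcal D(\nu)\le32\,\mathcal D(\nu-b)+2^{6b+5}\mathcal M_0. \tag{6}$$

For $i<t$ and $c\in I'$, add to $P$ a random multiple of $(s-c)^2/2^{2b_i}$. This leaves $F_{I'}$ unchanged. If $s,s'\in I$ agree modulo $2^{b+1}$, then $\operatorname{ord}(s+s'-2c)\le b$, so their terms are orthogonal unless $s\equiv s'\pmod{2^{2b_i-b}}$. By Cauchy–Schwarz,

$$\mathbb E|F_I|^2|F_{I'}|^4\le2^{b+1}\sum_{I''}\mathbb E|F_{I''}|^2|F_{I'}|^4,$$

where $I''\subset I$ runs over classes modulo $2^{b_{i+1}}$. Each summand is at most $(\mathbb E|F_{I'}|^2|F_{I''}|^4)^{1/2}(\mathbb E|F_{I'}|^6)^{1/2}$. Hence $\mathcal M_i\le2^{b+1}(\mathcal M_{i+1}\mathcal D(\nu-b_i))^{1/2}$.

Hölder's inequality gives $\mathcal M_t\le\max_{\nu'\le\nu}\mathcal D(\nu')$. Iterating, we find $\log_2\mathcal M_0\le\kappa\nu+2b-\kappa tb/2+o(\nu)$. By (6),

$$\log_2\mathcal D(\nu)\le\kappa\nu-b\min\{\kappa,\ \kappa t/2-8\}+o(\nu).$$

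If $\kappa>0$, any $t>16/\kappa$ gives a contradiction. ■

The next lemma treats several classes at once. Two random coefficients with denominator $E^2$ control one sixth power, and one coefficient with denominator $E$ controls one square.

**Lemma 4.** *Let $K\ge4$ and $E\ge K^2$ be powers of 4, and let $0\le2r<n\le R$. For $\xi$ uniform in $\mathbb Z_2^n$, put*

$$P(s)=\sum_{j=1}^{2r}\frac{\xi_js^j}{E^2}+\sum_{j=2r+1}^n\frac{\xi_js^j}E,\qquad\mathcal E(w)=\sum_{I\bmod E}\ \sup_{\theta\in\mathbb R}\Big|\sum_{s\in I}w_se(\theta s)\Big|^2. \tag{7}$$

*Let $I_1,\dots,I_{n-r}$ be distinct classes modulo $K$. Let $p_i=6$ for $i\le r$ and $p_i=2$ otherwise. Then, with a constant that may also depend on $K$,*

$$\mathbb E\prod_i|F_{I_i}|^{p_i}\lesssim E^\epsilon\,\mathcal E(w)^{n+r}. \tag{8}$$

*Proof:* For a class $I$ of modulus at most $E$, let $a(I)$ now denote the part of $\mathcal E(w)$ that comes from $I$. On a class modulo $E$, the polynomial $P$ is affine modulo 1, so $|F_I|^2\le a(I)$ for such classes.

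Let $\mathcal T$ denote the left side of (8), viewed as a function of the classes. We say that $I_i$ can be *refined at cost $C\ge1$* into subclasses $I'$ if, with the other classes fixed,

$$\mathcal T(I_i)^{2/p_i}\le C\sum_{I'}\mathcal T(I')^{2/p_i}. \tag{9}$$

Since $a$ is additive, we may then replace $I_i$ by one subclass while decreasing the ratio $\mathcal T/\prod_ia(I_i)^{p_i/2}$ by a factor of at most $C^3$. (Classes with $a=0$ contribute nothing.) Splitting into $O(1)$ subclasses always has cost $O(1)$.

Suppose the first $r$ classes have modulus $\rho$ and the others have modulus $\rho^2$. We can arrange this for $\rho=K$ at bounded cost. We show how to pass to any power of two $\rho'$ with $\rho<\rho'\le\min\{\rho^{3/2},\sqrt E\}$.

Pick $c_i\in I_i$. Set $n_i=2$ for $i\le r$ and $n_i=1$ otherwise, so that $\sum n_i=n$. Fix $i$. Hermite interpolation gives polynomials $U_l\in\mathbb Z_2[s]$, $1\le l\le n_i$, of degree at most $n$ and without constant term, such that

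$$U_l(c_{i'}+y)-U_l(c_{i'})\equiv\mathbf 1_{i'=i}\,\Delta y^l\pmod{y^{n_{i'}+1}\mathbb Z_2[y]}\quad\text{for all }i'.$$

Here $\Delta=O(1)$ is a power of 4 that clears denominators. It is bounded because the interpolation problem for $U_l'$ has determinant $\pm\prod_{i'<i''}(c_{i'}-c_{i''})^{n_{i'}n_{i''}}$, of bounded valuation, and integration divides only by integers up to $R$.

Add $\sum_l\zeta_lU_l/\rho'^2$ to $P$, with independent uniform $\zeta_l\in\mathbb Z_2$. This preserves the law of $P$. On the classes, the error terms $y^{n_{i'}+1}$ are divisible by $\rho^3$, and hence by $\rho'^2$. So $|F_{I_{i'}}|$ is unchanged for $i'\ne i$. On $I_i$, the added phase is $\Delta\sum_l\zeta_l(s-c_i)^l/\rho'^2$ up to a constant.

If $i>r$, orthogonality in $\zeta_1$ refines $I_i$ to modulus $\rho'^2/\Delta$ at cost 1. If $i\le r$, apply Lemma 3 in $\zeta$ and then Minkowski's inequality in $P$, with the product of the other factors as weight. This refines $I_i$ to modulus $\rho'/\sqrt\Delta$ at cost $O(\rho'^\epsilon)$. Either step is skipped if the class is already that fine. A bounded splitting removes $\Delta$. Treating each $i$ in turn completes the passage to $\rho'$.

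When $\rho=\sqrt E$, the classes with $i>r$ have modulus $E$. We bound their factors by $a(I_i)$ and discard them. For the remaining $r$ classes, interpolation needs only degree $2r$, and those coefficients of $P$ have denominator $E^2$. The same step therefore works for $\rho'\le\min\{\rho^{3/2},E\}$. At $\rho=E$ the ratio is at most 1.

Always take $\rho'$ as large as allowed. Then $\log\rho'\ge\frac43\log\rho$ in all but two rounds, so the total loss is $O(1)^{\log\log E}E^{O(\epsilon)}$. ■

### C. Exponential Sums with Random Phases

**Definition 2** (Regular phase)**.** A random function $f:\mathbb Z_2\to\mathbb Z_2$ is *regular* if, for all $c,c'\in\mathbb Z_2$:

- (a) $f(c+y)=\sum_{j\ge0}b_j(c)y^j$ for $y\in2\mathbb Z_2$, with $b_j(c)\in\mathbb Z_2$;
- (b) $\operatorname{ord}(b_2(c)-b_2(c'))=\operatorname{ord}(c-c')+4$;
- (c) for every $\nu$, each value of $(b_1(c),\dots,b_R(c))\bmod2^\nu$ has probability $O(2^{-\nu R})$.

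For an event $\Omega$, write $\lambda_\Omega(x)=\mathbb P(\Omega)+\sqrt{x\,\mathbb P(\Omega)}$. Roughly, the next lemma gives square-root cancellation in a sum of length $H$ outside an event of probability $\sqrt H/q$.

**Lemma 5.** *Let $f$ be regular, let $q$ be a power of two, and let $1\le H\le\sqrt q$. Fix $\theta\in\mathbb R$ and a set $\mathcal J$ of consecutive integers of diameter less than $H$. Put $\Sigma=\sum_{m\in\mathcal J}e(f(m)/q)e(\theta m)$. Then every event $\Omega$ satisfies*

$$\mathbb E\big[|\Sigma|\mathbf 1_\Omega\big]\lesssim q^{1/R+\epsilon}\sqrt H\,\lambda_\Omega(\sqrt H/q).$$

*Proof:* We may assume that $q$ is large. Fix a power of 4, $K\ge R^{1/\epsilon}$. Put $D_0=\min\{H,q^{1/3}\}$ and $d_*=D_0^2/H\in[1,D_0]$. Let $D$ be the least power of $K$ with $D\ge K^2D_0$. Write $\Sigma_I$ for the part of $\Sigma$ over a class $I$.

*Step 1: a deterministic bound.* Let $I=c+d\mathbb Z$ with $d\mid D$, and put $E=D/d$. We claim that

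$$A(I):=\sum_{\substack{I'\subset I\\ \bmod D}}\sup_{\theta'\in\mathbb R}\Big|\sum_{m\in\mathcal J\cap I'}e(f(m)/q)e(\theta'm)\Big|^2\lesssim\Big(\frac Hd+\frac{H^2}{D^2}\Big)\log q. \tag{10}$$

If $D\ge H$, each inner sum has at most one term, and $A(I)\le E\lesssim H/d$.

Otherwise $q\mid D^3$, and $q'=q/D^2$ divides $D$ and is comparable to it. On $I'=c'+D\mathbb Z$, the phase is quadratic with leading coefficient $b_2(c')/q'$. With $Y=\lceil H/D\rceil$, Weyl differencing gives

$$A(I)\le\sum_{|h|<Y}\sum_{c'}\min\big\{Y,\langle2hb_2(c')/q'\rangle^{-1}\big\}.$$

By (b), $b_2(c')=b_2(c)+16dz$, where $z$ runs through all residues modulo $E$. For $h\ne0$, the points $2hb_2(c')/q'$ therefore cover, with equal multiplicity, an equally spaced subset of the circle of size $\gtrsim E/2^{\operatorname{ord}h}$. The inner sum is thus $O(2^{\operatorname{ord}h}Y+E\log q)$. The term $h=0$ contributes $EY$. Summing over $h$ proves (10).

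If $d_*<d\le D$, then Cauchy–Schwarz, (10) and $H^2\le q$ give

$$|\Sigma_I|^2\le EA(I)\lesssim(H/D_0)^3\log q\le H\log q. \tag{11}$$

*Step 2: a moment bound.* Let $d$ be a power of $K$ with $q^{1/R}\le d\le d_*$. Then $E\ge K^2$ is a power of 4, $E^2\le q$, and (10) gives $A(I)\lesssim(H/d)\log q$. Let $Z_I$ be the $R$-th largest of the $K$ numbers $|\Sigma_{I'}|$, where $I'\subset I$ has modulus $Kd$.

Let $r\ge0$ be maximal with $d^{2r}E^2\le q$, and let $n$ be minimal with $d^nE\ge q$. Then $2r<n\le R$. Put $k=n+r$.

Modulo 1 and up to a constant, $f(c+ds)/q$ equals

$$\varphi(s)=\sum_{j=1}^Rb_j(c)d^js^j/q.$$

Let $\mathcal G$ be the finite group of all polynomials of this form, with arbitrary $b_j\in\mathbb Z_2$ and coefficients taken modulo 1. Let $\mathcal P$ be the corresponding group of polynomials $P$ in (7). By the choice of $r$ and $n$, only the $n$-th coefficient can take $\mathcal P$ outside $\mathcal G$, so $[\mathcal G+\mathcal P:\mathcal G]\le Ed^n/q$. By (c), the law of $\varphi$ has density $O(Ed^n/q)$ relative to the uniform law on $\mathcal G+\mathcal P$.

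For any $\varphi\in\mathcal G+\mathcal P$, set $w^\varphi_s=\mathbf 1_{\mathcal J}(c+ds)e(\varphi(s))e(\theta ds)$. The quantity $\mathcal E(w^\varphi)$ is constant on each coset of $\mathcal P$, because elements of $\mathcal P$ are affine on classes modulo $E$. On every coset that the law of $\varphi$ meets, it equals a value of $A(I)$.

Now $Z_I^{2k}$ is at most a sum of $O(1)$ products of the form (8). Applying Lemma 4 on each of these cosets gives

$$\mathbb EZ_I^{2k}\lesssim q^\epsilon\,\frac{Ed^n}q\Big(\frac Hd\Big)^k.$$

Let $Z_d$ be the maximum of $Z_I$ over the $d$ classes modulo $d$. Maximality of $r$ gives $d^{-r}<D/\sqrt q$. Also $D^2=D^{1/2}D^{3/2}\lesssim\sqrt{Hq}$. Summing over the classes yields

$$\mathbb EZ_d^{2k}\lesssim q^\epsilon H^k\frac{Dd^{-r}}q\lesssim q^\epsilon H^k\frac{\sqrt H}q.$$

By Hölder's inequality,

$$\mathbb E[Z_d\mathbf 1_\Omega]\lesssim q^\epsilon\sqrt H\,\lambda_\Omega(\sqrt H/q). \tag{12}$$

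*Step 3: iteration.* The definition of $Z_I$ gives $|\Sigma_I|\le R\max_{I'}|\Sigma_{I'}|+KZ_I$. Split $\Sigma$ into classes modulo the least power of $K$ exceeding $\min\{q^{1/R},d_*\}$. Iterate the inequality until the modulus exceeds $d_*$, and then use (11). The accumulated factor is at most $R^{\log_Kq}\le q^\epsilon$, so

$$|\Sigma|\lesssim q^{1/R+\epsilon}\Big(\sqrt H+\sum_dZ_d\Big),$$

where $d$ runs over the $O(\log q)$ moduli of Step 2. Now apply (12). ■

The pilot sums may be longer than $\sqrt q$. Stationary phase removes this restriction.

**Lemma 6.** *Draw $\alpha_1,\dots,\alpha_R\in\mathbb Z_2$ uniformly subject to (3). Fix an odd $u$ and a power of two $q\ge2$, and let $W=\sum_{m=1}^Me(uQ(m)/q)$. Then every event $\Omega$ satisfies*

$$\mathbb E\big[|W|\mathbf 1_\Omega\big]\lesssim q^{1/R+\epsilon}\sqrt M\,\lambda_\Omega(\sqrt M/q).$$

*Proof:* Put $G=uQ$ and $a_j(x)=G^{(j)}(x)/j!$. By (3), $a_2(x)\equiv u\alpha_2\pmod{16}$, and $16\mid a_j(x)$ for $j\ge3$. The difference quotients of $a_2$ are $16$ modulo $32$. The map $\alpha\mapsto(a_j(c))_{1\le j\le R}$ is triangular with odd diagonal. Hence $G$ is regular, and Lemma 5 settles the case $q\ge M^2$.

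If $q<16$, complete periods cancel and $|W|\le q$. Assume from now on that $16\le q<M^2$.

*The dual phase.* Write $G'=u+4\Phi$. The polynomial $\Phi$ has an odd linear coefficient and even higher coefficients. It is therefore an isometric bijection of $\mathbb Z_2$. Let $\Psi$ be its inverse, and define

$$f(s)=G(\Psi(s))-(u+4s)\Psi(s).$$

We check that $f$ is regular. Series inversion gives $\Psi(c+y)=\sum_j\psi_jy^j$ on $2\mathbb Z_2$, with $\psi_j\in\mathbb Z_2$, which proves (a). Since $f'=-4\Psi$,

$$jb_j(c)=-4\psi_{j-1},\qquad b_2(c)=-4/a_2(\Psi(c)).$$

As $\operatorname{ord}a_2=1$, property (b) for $f$ follows from (b) for $G$. For (c), the residues of $b_1,\dots,b_R$ modulo $2^{\nu+2}$ determine $\psi_0,\dots,\psi_{R-1}$ modulo $2^\nu$. Inverting the series again determines $\Phi$ modulo $2^\nu$, because $\deg\Phi<R$. This fixes every $j\alpha_j$ modulo $2^{\nu+2}$, an event of probability $O(2^{-\nu R})$.

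*Stationary phase.* Consider $\int_{\mathbb Z_2}e((G(x)-tx)/q)\,dx$ for an integer $t$. Let $\rho$ be the largest power of two with $\rho^2\le q$. Since $q\mid2\rho^2$, the phase is affine on cosets of $\rho\mathbb Z_2$. Only points with $G'(x)\equiv t\pmod{q/\rho}$ contribute.

The integral thus vanishes unless $t=u+4s$. In that case the contributing points are $x=\Psi(s)+y$ with $y\in\rho_1\mathbb Z_2$, where $\rho_1=q/(4\rho)$. As $q\mid16\rho_1^2$, these points satisfy $G(x)-tx\equiv f(s)+u\alpha_2y^2\pmod q$. The integral is therefore $\gamma\,e(f(s)/q)$, where $\gamma$ does not depend on $s$ and $|\gamma|\le1/\rho_1\le4/\sqrt q$. Fourier inversion gives

$$W=\gamma\sum_{\substack{t=u+4s\\|t|<q/2}}c_t\,e(f(s)/q),\qquad c_t=\sum_{m=1}^Me(mt/q)=\frac{e(Mt/q)-1}{1-e(-t/q)}. \tag{13}$$

If $q\le M$, then $|c_t|\le q/(2|t|)$ gives $|W|\lesssim\sqrt q\log q$, which suffices.

Otherwise put $H=q/M$, so that $1<H<\min\{M,\sqrt q\}$. For $|t|\le H$, use the first expression for $c_t$. Split the remaining $t$ of each sign into blocks $jH<|t|\le(j+1)H$, $j\ge1$. On such a block, $(1-e(-t/q))^{-1}$ has supremum and total variation $O(M/j)$, and we sum by parts.

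This bounds $|W|$ by a nonrandom positive combination of sums $|\Sigma|$ covered by Lemma 5, with total weight $O(Mq^{-1/2}\log q)$. Since $Mq^{-1/2}\sqrt H=\sqrt M$ and $H\le M$, the lemma follows. ■

### D. The Main Theorem

**Theorem 1.** *Let $N_0$ be a power of two and let $L\le N_0$.*

1. *If $M\le L/144$, then no integer polynomial and no training make $\mathbf X$ RIP$(S,\delta)$ with $\delta<1$ and $S\ge108\sqrt{MN_0/L}$.*

2. *For each $R\ge3$ there is a constant $C_R$ with the following property. Let $0<\delta<1$ and $1\le S\le N_TL$, and suppose*
$$C_RS^2\big(\delta^{-4}N_0^{8/R}+\delta^{-2}\log N_T\big)\le M\le N_0. \tag{14}$$
*Then, for at least half of the admissible polynomials modulo $N_0$, including the one chosen by Algorithm 1, $\mathbf X$ is RIP$(S,\delta)$ with probability at least $1-N_0^{-1}$ over the training signs.*

3. *Let $S^*$ be the largest $S$ for which some polynomial and some training give RIP$(S,0.3)$. Fix $\gamma>0$, and let $N_0\to\infty$ with $N_0^\gamma\le M\le L/144$, $L=N_0^{1-o(1)}$ and $\log N_T\le N_0^{o(1)}$. Then*
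$$S^*=M^{1/2+o(1)}.$$

*Proof:* Part 1 is Lemma 1.

For part 2, take $C_R\ge32$ and draw $Q$ as in Lemma 6. Its reduction modulo $N_0$ is a uniform admissible polynomial. Let $\mathcal A$ be a maximizing set in the definition of $\mu_S(Q)$, and let $\Omega_\ell$ be the event $\ell\in\mathcal A$. Let $q_\ell$ be the reduced denominator of $\ell/N_0$. Then

$$\sum_\ell\mathbb P(\Omega_\ell)\le S,\qquad\sum_\ell q_\ell^{-1}=\tfrac12\log_2N_0.$$

Lemma 6, Cauchy–Schwarz and $S\le\sqrt M$ give

$$\mathbb E\mu_S(Q)\lesssim\frac{N_0^{1/R+\epsilon}}{\sqrt M}\Big(S+\big(S\sqrt M\log N_0\big)^{1/2}\Big)\lesssim N_0^{2/R}\Big(\frac{S^2}M\Big)^{1/4}.$$

Under (14) with $C_R$ large, this expectation is at most $\delta/4$. At least half of the admissible polynomials, including the minimizer, then have $\mu_S(Q)\le\delta/2$.

Fix one of them. By (1), the entries of $\mathbf X^H\mathbf X$ are

$$\sum_{p=1}^M\overline{\beta_{p,i}}\,\beta_{p,i'}\,e\big((\ell-\ell')n_p/N_0\big).$$

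Because $\mathbf A_T$ is unitary, the mean of this sum over the signs is $\mathbf 1_{i=i'}W(\ell-\ell')/M$. Each $\sqrt M\beta_{p,i}$ is subgaussian with an absolute constant. The summands are thus independent, with subexponential norm $O(1/M)$.

By Bernstein's inequality [17, Thm. 2.8.1], an entry differs from its mean by more than $\delta/(2S)$ with probability at most $4\exp(-cM\delta^2/S^2)$, for an absolute $c>0$. By (14) and a union bound over $(N_TL)^2$ entries, with probability at least $1-N_0^{-1}$ no entry does so. Every $S\times S$ principal submatrix of $\mathbf X^H\mathbf X-\mathbf I$ then has absolute row sums at most $\mu_S(Q)+\delta/2\le\delta$. Gershgorin's theorem proves part 2.

For part 3, part 1 gives the upper bound. Given $0<\epsilon<1/2$, part 2 with $R>4/(\gamma\epsilon)$ gives $S^*\ge\lfloor M^{1/2-\epsilon}\rfloor$ for all large $N_0$. ■

We record three consequences.

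(i) *Changing the estimator does not help.* Suppose $N_0/L$ is bounded and $M/N_0\to0$. By Lemma 2, the worst-case noise amplification of every estimator diverges as $S/\sqrt M\to\infty$.

(ii) *The limit is one of stability.* The tones of an admissible polynomial are distributed as evenly as possible modulo every divisor of $N_0$. For $N_T=1$ and nonzero training, any $M$ columns of $\mathbf X$ are therefore linearly independent, by the prime-power criterion in [18]. Noiseless channels remain identifiable up to sparsity $M/2$.

(iii) *Congruential generators share the obstruction.* Consider a generator $x_{m+1}=ax_m+b\bmod N_0$ with $a\equiv1\pmod4$. Its outputs are
$$x_m=x_0+(x_1-x_0)\sum_{j\ge1}\binom mj(a-1)^{j-1}.$$
The numbers $(a-1)^{j-1}/j!$ are 2-adic integers tending to zero, so $x_m$ agrees modulo $N_0$ with an integer polynomial. Lemmas 1 and 2 therefore apply to these tones.

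## VI. Conclusion

Primality matters for polynomial pilot selection. With a power-of-two number of subcarriers, and in the range of Theorem 1(3), the best RIP order is $M^{1/2+o(1)}$. Polynomials of bounded degree come arbitrarily close to this exponent, and unlimited degree does not improve it.

The results are asymptotic. Their constants are too large to say anything about the experiment at $N_0=1024$ in [1]. The good polynomials are found by sampling or search, and we do not have one in closed form. We also leave open the exact exponent when $L$ is polynomially smaller than $N_0$.
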